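\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\nA}[1]{\|#1\|_{\mathcal{A}}}
\newcommand{\Gav}{G_{\mathrm{avg}}}
\newcommand{\Va}{V_{\mathrm{a}}}
\newcommand{\ala}{\alpha_{\mathrm{a}}}
\newcommand{\alo}{\underline{\alpha}_{\mathrm{a}}}
\newcommand{\aup}{\overline{\alpha}_{\mathrm{a}}}

\title{A short proof of a discrete-time averaging theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

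\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the averaging theorem of
Krila\v{s}evi\'c and Grammatico, which carries semi-global practical stability
and a Lyapunov inequality from an averaged discrete-time system to the original
two-timescale system. First, we bound the filtered averaging error by a single
convexity argument. Second, we obtain stability and attractivity together from
one $\mathcal{KL}$ estimate. Lastly, we correct the statement. The original
proof uses a regularity property of the Lyapunov function and a bound on the
perturbation state that are not among the printed hypotheses. We assume both,
and show by examples that the theorem is false without either of them. All of
the original conclusions are kept, and two of the printed hypotheses are
weakened.
\end{abstract}

\section{Introduction}

When a slow state is driven by fast oscillations, its stability is usually
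studied through a model in which the oscillations have been averaged out. To
justify this, one has to show that the error made by averaging does not build up
over time. In this note we show that, in discrete time, this follows from the
convexity of a ball.

\medskip\noindent
\emph{Literature review:}
In \cite{bai}, exponential stability is transferred from a discrete-time
averaged system to the original one. The authors of \cite{wtn} treat singularly
perturbed hybrid systems, with the average taken along boundary layer solutions,
and \cite{pl} allows a hybrid averaged system that is only semi-globally
practically stable. The result that concerns us is \cite[Thm.~1]{kg}, by
Krila\v{s}evi\'c and Grammatico. It applies in discrete time, lets the averaged
map depend on the fast state, and returns a Lyapunov inequality of the same form
as the one it assumes. Recent discrete-time results address other settings, such
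as fast dynamics that contract to fixed points \cite{carnevale} and the
approximation of near-identity maps by flows \cite{gv}. We know of no proof of
this theorem other than the original one.

That proof adds to the slow state a low-pass filtered copy $\eta$ of the
averaging error, a classical device \cite{bai}, \cite[Sec.~10.6]{khalil},
\cite{wtn}. Most of the work goes into showing that $\eta$ is small
\cite[Lemmas~2 and~3]{kg}. Boundary layer solutions are concatenated, and the
input of the filter is split in two. One part is handled by summation by parts
and series estimates. The other requires an inflated boundary layer system and a
closeness-of-solutions lemma from \cite{wtn}. Stability and attractivity are
then proved separately.

\medskip\noindent
\emph{Contribution:}
\begin{itemize}
\item We bound $\eta$ with none of these constructions and no outside result
(Lemma~\ref{lem:eta}). After $N$ steps, the filter state is a convex combination
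of its old value and a weighted mean of the input. For a suitable $N$ that mean
is small, so the state is back in a small ball before it has had time to move
far.
\item We derive boundedness, stability and attractivity in one induction, with a
$\mathcal{KL}$ function that does not depend on the tuning parameters.
\item We show that \cite[Thm.~1]{kg} is false as printed, and that the two
hypotheses used tacitly in its proof cannot be omitted
(Proposition~\ref{prop:ex}).
\end{itemize}
The state $\eta$ and the one-step Lyapunov computation are taken from \cite{kg}.
Passing to the frozen fast dynamics by compactness is in the spirit of
\cite{artstein,av}. Estimates over blocks of $N$ steps are common in averaging,
see for instance \cite[Sec.~7]{bof}, and a block length that depends on the
starting point is familiar from ergodic theory \cite{kw}. Our last step is a
version of the usual ultimate boundedness argument \cite[Sec.~4.8]{khalil}.

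\medskip\noindent
\emph{Notation:}
We write $\n{x}$ for the Euclidean norm, $\nA{x}$ for the distance from $x$ to
$\cA$, $x_k$ for a state at time $k$ and $x^+$ for its successor. The classes
$\cK$, $\cK_\infty$, $\mathcal{L}$ and $\mathcal{KL}$ of comparison functions
have their usual meaning. ``For small $\eps$'' means for all $\eps\in(0,1]$
below a positive threshold. The threshold may depend on the sets and parameters
chosen before $\eps$, but not on the solution. The same convention applies to
$\gamma$.

\section{Discrete-time averaging}

Let $\cU\subset\R^m$ be closed, and let $\cA\subset\R^m$ and $\Omega\subset\R^l$
be compact. The system under study is
\begin{equation}\label{eq:sys}
u^+=u+\eps G(u,\mu),\qquad \mu^+=M(u,\mu),\qquad (u,\mu)\in\cU\times\Omega,
\end{equation}
where $M$ takes values in $\Omega$. A solution ends if $u$ leaves $\cU$. The
averaged system is
\begin{equation}\label{eq:avg}
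\tilde u^+=\tilde u+\eps\Gav(\tilde u,\tilde\mu),\qquad
\tilde\mu^+=M(\tilde u,\tilde\mu).
\end{equation}
As in \cite{kg}, it will be evaluated at points close to $\cU$, so we take it to
be defined for $\tilde u$ in an open set $\cO\supset\cU$. The maps $G$ and
$\Gav$ may depend on a second parameter $\gamma>0$, which is fixed before $\eps$
and omitted from the notation. Freezing $u$ gives the boundary layer system
\begin{equation}\label{eq:bl}
u^+=u,\qquad \mu^+=M(u,\mu),\qquad (u,\mu)\in\cU\times\Omega .
\end{equation}
Along its solutions, the averaging error $D\coloneqq\Gav-G$ should have mean
zero.

\begin{assum}\label{as:mean}
Every solution $(\chi_i)_{i\ge0}$ of \eqref{eq:bl} satisfies
$\frac1N\sum_{i=0}^{N-1}D(\chi_i)\to0$ as $N\to\infty$.
\end{assum}

\begin{assum}\label{as:cont}
The maps $G$, $\Gav$ and $M$ are continuous.
\end{assum}

The theorem involves two more states, the filtered error and a perturbation:
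\begin{align}
\eta^+&=(1-\eps)\eta+\eps D(u,\mu),\qquad \eta_0=0,\label{eq:eta}\\
v^+&=U(\tilde u,\tilde\mu,v).\label{eq:v}
\end{align}
Here $U:\cO\times\Omega\times\cV\to\cV$ may depend on the parameters, and
$\cV\subset\R^m$. In \cite{kg} one has $\cV=\R^m$, while $\cV=\{0\}$ is the
unperturbed case. When \eqref{eq:v} is attached to \eqref{eq:sys}, its input is
$(\tilde u,\tilde\mu)=(u+\eta,\mu)$, as in \cite[App.~A]{kg}, and $v_0$ ranges
over a prescribed set, for instance $\{0\}$.

\begin{assum}\label{as:v}
For each compact $K\subset\cO$ there is $\overline v\in\cK$ such that, for small
$\eps$ and for this input, $\n{v_k}\le\overline v(\eps)$ whenever
$\tilde u_0,\dots,\tilde u_k\in K$.
\end{assum}

Stability of the averaged system is expressed by a Lyapunov function $\Va$ of
$z=\tilde u+v$ and $\tilde\mu$.

\begin{assum}\label{as:lyap}
There are $\alo,\aup,\ala,\tilde\alpha_\eps,\alpha_\gamma\in\cK$ and $c>0$ such
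that $\rho\coloneqq\alo^{-1}\circ\aup$ is defined on $[0,\infty)$,
$\tilde\alpha_\eps(\eps)\ge c\eps$ for small $\eps$, and
\begin{equation}\label{eq:sand}
\alo(\nA{z})\le\Va(z,\tilde\mu)\le\aup(\nA{z})
\quad\text{on }\R^m\times\Omega .
\end{equation}
For each compact $K\subset\cO$, small $\gamma$ and small $\eps$, one step of
\eqref{eq:avg}, \eqref{eq:v} from any point of $K\times\Omega\times\cV$ with
$\n{v}\le\overline v(\eps)$ satisfies
\begin{equation}\label{eq:dec}
\Va(z^+,\tilde\mu^+)-\Va(z,\tilde\mu)\le-\tilde\alpha_\eps(\eps)\,\ala(\nA{z})
\quad\text{if }\nA{z}\ge\alpha_\gamma(\gamma).
\end{equation}
\end{assum}

Finally, this decrease has to survive a small change of the state.

\begin{assum}\label{as:lip}
For each compact $K\subset\cO$ there is $L>0$ such that, for small $\eps$, all
$z,z',u,u'\in K$ and all $\mu\in\Omega$,
\[
\Va(z,M(u,\mu))-\Va(z',M(u',\mu))\le L\bigl(\n{z-z'}+\eps\n{u-u'}\bigr).
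\]
\end{assum}

For example, Assumption~\ref{as:lip} holds for a locally Lipschitz $\Va$ that
does not depend on $\mu$, or depends only on components of $\mu$ that evolve
independently of $u$, such as clocks and oscillators.

We use the stability notion of \cite[Def.~2.3]{pl}. Since $u$ moves by $O(\eps)$
per step, it is written in the slow time $\eps k$. It implies both the stability
and the attractivity property considered in \cite[App.~A]{kg}.

\begin{defn}
The set $\cA\times\Omega$ is semi-globally practically asymptotically stable
(SGPAS) as $(\eps,\gamma)\to0$ if there is $\beta\in\mathcal{KL}$ with the
following property. For all $\Delta,\delta>0$, small $\gamma$ and small $\eps$,
every solution with $\nA{u_0}\le\Delta$ satisfies, on its whole domain,
\begin{equation}\label{eq:kl}
\nA{u_k}\le\beta(\nA{u_0},\eps k)+\delta .
\end{equation}
\end{defn}

\begin{theorem}\label{thm:main}
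Suppose that Assumptions~\ref{as:mean}--\ref{as:lip} hold. Put
$\xi\coloneqq u+v+\eta$ and $\hat\alpha_\eps\coloneqq\tilde\alpha_\eps/2$.
\begin{enumerate}
\item[(i)] For each compact $K\subset\cU$ and small $\gamma$ there are
$\overline\eta,\alpha_\eps\in\cK$ such that the following holds for small
$\eps$. If $n\ge1$ and $u_0,\dots,u_{n-1}\in K$, then for $k\le n$
\[
\n{\eta_k}\le\overline\eta(\eps),\qquad
\alo(\nA{\xi_k})\le\Va(\xi_k,\mu_k)\le\aup(\nA{\xi_k}),
\]
and for each $k<n$ with
$\nA{\xi_k}\ge\max\{\alpha_\gamma(\gamma),\alpha_\eps(\eps)\}$,
\begin{equation}\label{eq:main}
\Va(\xi_{k+1},\mu_{k+1})-\Va(\xi_k,\mu_k)
\le-\hat\alpha_\eps(\eps)\,\ala(\nA{\xi_k}).
\end{equation}
\item[(ii)] The set $\cA\times\Omega$ is SGPAS for \eqref{eq:sys} as
$(\eps,\gamma)\to0$. In particular, for initial conditions in a bounded set, the
estimates in (i) hold at all times with a single $K$.
\end{enumerate}
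\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

These are all the conclusions of \cite[Thm.~1]{kg}. The hypotheses compare as
follows.
\begin{itemize}
\item Assumptions~\ref{as:mean} and~\ref{as:cont} are weaker than the printed
ones. We need no uniform rate of convergence for the means, and no Lipschitz
continuity of $\Gav$.
\item Assumption~\ref{as:lyap} is the printed Lyapunov condition with its
quantifiers written out. Its bound $\tilde\alpha_\eps(\eps)\ge c\eps$ says that
$\eps/\tilde\alpha_\eps(\eps)$ is bounded. The original proof also uses
$\alo^{-1}\circ\aup$ and starts the filter from zero. A compact $\cA$ and a
closed $\cU$ belong to the framework of \cite[Defs.~2.1--2.3]{pl}, from which
\cite{kg} takes its stability notions.
\item Assumption~\ref{as:v} is printed for inputs that solve \eqref{eq:avg}. The
original proof applies it to the input $(u+\eta,\mu)$, which in general does
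not. We assume it in the form in which it is applied.
\item Assumption~\ref{as:lip} is not printed. It is used in the first display
after the proof of \cite[Lemma~2]{kg}, which takes a Lipschitz constant of $\Va$
and does not distinguish $M(u,\mu)$ from $M(\tilde u,\mu)$ in the second
argument of $\Va$. Those two steps amount to Assumption~\ref{as:lip} without the
allowance $\eps\n{u-u'}$.
\end{itemize}

\section{Illustrative examples}

The following examples show that the last two changes are needed. They play no
part in the proof of Theorem~\ref{thm:main}. In each of them $\cU=\R^m$,
$\cA=\{0\}$, $v_0=0$, nothing depends on $\gamma$, and the fast state includes
an alternating sign $s\in\{-1,1\}$.

\begin{example}[$\Va$ depends on a fast state driven by $u$]\label{ex:rot}
We use a rotating frame, as in the classical example of \cite{my}. Let
$u=(x,y)\in\R^2\times\R$ and $\mu=(s,w)$, where $w$ is an angle on the unit
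circle. Put $\theta=w+sy$ and
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
H=\begin{bmatrix}-1&-3\\0&-1\end{bmatrix},\quad
q=e^{-\theta J}x,\quad |q|_*=|q_1|+6|q_2| .
\]
Take $v\equiv0$ and
\[
\Gav=(e^{\theta J}Hq,\,-y),\quad G=\Gav-(0,s),\quad M=(-s,\,w+2sy),\quad
\Va=e^{6|y|}|q|_*+|y| .
\]
\end{example}

\begin{example}[$\Va$ is not Lipschitz]\label{ex:root}
Let $u=(x,y)\in\R^2$ and $\mu=s$. Take $v\equiv0$ and
\[
\Gav=-2u,\quad G=\Gav-(0,s),\quad M=-s,\quad \Va=\n{u}+|y|^{1/3}.
\]
\end{example}

\begin{example}[$v$ is small only along averaged solutions]\label{ex:v}
Let $u\in\R$ and $\mu=(s,p,w)$, with $p\in[-1,1]$ and $w\in[0,1]$. Take
\begin{gather*}
\Gav=(1-2w)u,\quad G=\Gav+su,\quad
U=(1-\eps)v-2\eps(1-w)\tilde u,\quad \Va=|z|,\\
M=\bigl(-s,\ \tanh u,\ \min\{1,\,2w+\max\{0,s(\tanh u-p)\}\}\bigr).
\end{gather*}
\end{example}

\begin{proposition}\label{prop:ex}
All three examples satisfy Assumptions 1--4 of \cite{kg} as printed.
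Examples~\ref{ex:rot} and~\ref{ex:root} also satisfy our Assumption~\ref{as:v},
and Example~\ref{ex:v} satisfies our Assumption~\ref{as:lip}. Nevertheless,
SGPAS fails in Examples~\ref{ex:rot} and~\ref{ex:v}, and \eqref{eq:main} fails
in Example~\ref{ex:root} for every choice of $\hat\alpha_\eps,\alpha_\eps\in\cK$.
\end{proposition}

\begin{proof}
The examples are verified in Appendix~\ref{app:ex}.
\end{proof}

\section{Conclusion}

Once its tacit hypotheses are stated, the averaging theorem of \cite{kg} follows
from a convexity argument, a one-step comparison and an induction. As in the
original proof, the threshold on $\eps$ is not explicit. We have not re-examined
the applications to Nash equilibrium seeking in \cite{kg}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Sketch of the proof:}
We first show that $\eta$ is small as long as $u$ stays in a compact set. A step
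of $\xi$ then differs from a step of the averaged system by $o(\eps)$, which the
decrease of $\Va$ absorbs. Summing that decrease gives \eqref{eq:kl}, and
\eqref{eq:kl} keeps $u$ in the compact set.

\medskip
Given $\gamma$ and a compact $K\subset\cU$, let $B>0$ bound $\n{G}$ and $\n{D}$
on $K\times\Omega$.

\begin{lemma}\label{lem:eta}
Let $a>0$. For small $\eps$, every solution of \eqref{eq:sys}, \eqref{eq:eta}
with $u_0,\dots,u_{n-1}\in K$ satisfies $\n{\eta_n}\le2a$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence $\eps\to0$ and, for each of its terms, a
solution and a time $n$ with $u_0,\dots,u_{n-1}\in K$ and $\n{\eta_n}>2a$. Let
$k<n$ be the last time before $n$ with $\n{\eta_k}\le a$; it exists because
$\eta_0=0$. Since $\n{\eta}$ grows by at most $\eps B$ per step,
$n-k\to\infty$.

Along a subsequence, $(u_k,\mu_k)$ converges to some $\chi_0\in K\times\Omega$.
Let $(\chi_i)$ be the solution of \eqref{eq:bl} from $\chi_0$. As $u$ moves by
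at most $\eps B$ per step and $M$ is continuous,
$(u_{k+i},\mu_{k+i})\to\chi_i$ for each fixed $i$. By Assumption~\ref{as:mean}
we can fix $N\ge1$ such that the mean of $D(\chi_0),\dots,D(\chi_{N-1})$ has
norm less than $a$. Now $N$ steps of \eqref{eq:eta} give
\[
\eta_{k+N}=(1-\eps)^N\eta_k+\bigl(1-(1-\eps)^N\bigr)W,\qquad
W\coloneqq\frac{\sum_{i=0}^{N-1}(1-\eps)^{N-1-i}D(u_{k+i},\mu_{k+i})}
{\sum_{i=0}^{N-1}(1-\eps)^{N-1-i}} .
\]
By continuity of $D$, the vector $W$ converges to that mean. So eventually
$\n{W}\le a$ and $k+N<n$. By convexity $\n{\eta_{k+N}}\le a$, which contradicts
the choice of $k$.
\end{proof}

By Lemma~\ref{lem:eta}, the supremum of $\n{\eta_n}$ over all such solutions and
times tends to zero with $\eps$. Hence it is at most $\overline\eta(\eps)$ for
some $\overline\eta\in\cK$ and small $\eps$.

\medskip\noindent
\textbf{\emph{Lyapunov inequality}}

\smallskip\noindent
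The bounds on $\Va(\xi_k,\mu_k)$ in (i) are \eqref{eq:sand}. To prove
\eqref{eq:main}, fix a compact neighborhood $K'\subset\cO$ of $K$, and apply
Assumptions~\ref{as:v}--\ref{as:lip} to $K'$. Let $\omega\in\cK$ be a modulus of
continuity of $\Gav$ on $K'\times\Omega$. For small $\eps$ and all $k\le n$, the
point $\tilde u_k=u_k+\eta_k$ is within $\eps B+\overline\eta(\eps)$ of $K$, so
it lies in $K'$. Therefore $\n{v_k}\le\overline v(\eps)$ and
\begin{equation}\label{eq:close}
\n{\xi_k-u_k}\le\overline\eta(\eps)+\overline v(\eps)\qquad(k\le n).
\end{equation}

Fix $k<n$ and drop the index. Take one step of \eqref{eq:avg}, \eqref{eq:v} from
$(\tilde u,\mu,v)$. It starts at $z=\xi$ and ends at
$z^+=\tilde u+\eps\Gav(\tilde u,\mu)+v^+$, with the same $v^+$ as the actual
solution. Adding \eqref{eq:sys} and \eqref{eq:eta}, we find
\begin{equation}\label{eq:diff}
\xi^+-z^+=\eps\bigl[\Gav(u,\mu)-\Gav(\tilde u,\mu)-\eta\bigr].
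\end{equation}
For small $\eps$, both $\xi^+$ and $z^+$ lie in $K'$, by \eqref{eq:close} and
\eqref{eq:diff}. With
$\psi\coloneqq L(\omega\circ\overline\eta+2\overline\eta)\in\cK$,
Assumption~\ref{as:lip} and then \eqref{eq:dec} give
\[
\Va(\xi^+,M(u,\mu))\le\Va(z^+,M(\tilde u,\mu))+\eps\psi(\eps)
\le\Va(\xi,\mu)-\tilde\alpha_\eps(\eps)\ala(\nA{\xi})+\eps\psi(\eps)
\]
whenever $\nA{\xi}\ge\alpha_\gamma(\gamma)$. Choose $\alpha_\eps\in\cK$ with
$\alpha_\eps(\eps)=\ala^{-1}(2\psi(\eps)/c)$ for small $\eps$. If also
$\nA{\xi}\ge\alpha_\eps(\eps)$, then
$\eps\psi(\eps)\le\frac12\tilde\alpha_\eps(\eps)\ala(\nA{\xi})$. This proves
\eqref{eq:main}, and with it (i).

\medskip\noindent
\textbf{\emph{Semi-global practical asymptotic stability}}

\smallskip\noindent
By \eqref{eq:sand} we have $\rho(s)\ge s$, so $\rho\in\cK_\infty$. For
$s,t\ge0$, define $\beta(s,t)$ as the solution $b\ge0$ of
\[
\alo(b)+\tfrac{ct}{2}\,\ala(\rho^{-1}(b))=\aup(2s).
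\]
The left side is continuous, of class $\cK$ in $b$, and at least $\aup(2s)$ at
$b=\rho(2s)$. For each $b>0$ it increases to infinity with $t$. Hence $\beta$ is
well defined and of class $\mathcal{KL}$, and $\beta(s,0)=\rho(2s)\ge s$.

Given $\Delta,\delta>0$, let $K=\{u\in\cU:\nA{u}\le\beta(\Delta,0)+\delta\}$ and
pick $r>0$ with $\rho(2r)+r\le\delta$. Take $\gamma$ and then $\eps$ so small
that (i) and \eqref{eq:close} hold for $K$, and
\[
\alpha_\gamma(\gamma)\le r,\qquad \alpha_\eps(\eps)\le r,\qquad
\eps B+2\overline\eta(\eps)+2\overline v(\eps)\le r .
\]
Let $\nA{u_0}\le\Delta$. We prove \eqref{eq:kl} by induction. It is true at time
$0$. If it holds at all times before $n$, then $u_0,\dots,u_{n-1}\in K$. Write
$d_k=\nA{\xi_k}$. By \eqref{eq:close},
\[
\bigl|d_k-\nA{u_k}\bigr|\le r/2\quad(k\le n),\qquad
d_{k+1}\le d_k+r\quad(k<n).
\]
By \eqref{eq:main}, $\Va$ does not increase at a step with $d_k\ge r$. Thus
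\eqref{eq:sand} gives
\begin{equation}\label{eq:mono}
d_n\le\rho(d_k)\quad\text{whenever }d_k,\dots,d_n\ge r .
\end{equation}

Suppose first that $d_j<r$ for some $j\le n$, and take the last such $j$. Either
$j=n$, or \eqref{eq:mono} applies with $k=j+1$ and $d_{j+1}\le2r$. In both cases
$d_n\le\rho(2r)$, so $\nA{u_n}\le\delta$.

Otherwise $d_0,\dots,d_n\ge r$. Then $d_0\le2\nA{u_0}$, and
$d_k\ge\rho^{-1}(d_n)$ for all $k\le n$ by \eqref{eq:mono}. Summing
\eqref{eq:main} over $k<n$ yields
\[
\alo(d_n)+\tfrac{c\eps n}{2}\,\ala(\rho^{-1}(d_n))\le\aup(2\nA{u_0}),
\]
that is, $d_n\le\beta(\nA{u_0},\eps n)$. Since $\nA{u_n}\le d_n+\delta$, the
bound \eqref{eq:kl} holds at time $n$ in this case too. This proves (ii).\qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

The printed Assumptions 1--4 of \cite{kg} ask, respectively, for:
\begin{enumerate}
\item a class-$\mathcal{L}$ bound on the means in Assumption~\ref{as:mean}, on
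compact sets;
\item continuous maps, a locally Lipschitz $\Gav$ and a compact $\Omega$;
\item a bound $\n{v_k}\le\overline v(\eps)$ along solutions of \eqref{eq:avg},
\eqref{eq:v} that stay in a given set, which we take to be compact;
\item SGPAS of the averaged system, together with \eqref{eq:sand} and
\eqref{eq:dec}.
\end{enumerate}
In each example, $D$ only changes sign along a solution of \eqref{eq:bl}, so its
means are $O(1/N)$ uniformly on compact sets. The maps $G$, $\Gav$ and $M$ are
locally Lipschitz. This settles items 1 and 2.

In Examples~\ref{ex:rot} and~\ref{ex:root} we set $U=0$ at $v=0$. Then
$v\equiv0$ for every input, which gives item 3 and Assumption~\ref{as:v}. At the
values $v\ne0$, which are never visited, we set $U=-\tilde u^+$. There $z^+=0$,
so \eqref{eq:dec} only has to be checked at $v=0$.

\medskip\noindent
\textbf{\emph{Example~\ref{ex:rot}.}}
In both \eqref{eq:sys} and \eqref{eq:avg} we have $\theta^+=\theta-s(y^+-y)$,
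and hence
\[
q^+=e^{s(y^+-y)J}(I+\eps H)q .
\]
Direct computation gives $|(I+\eps H)q|_*\le(1-\eps/2)|q|_*$ and
$|Jq|_*\le6|q|_*$. In the averaged system $y^+=(1-\eps)y$, so
$|q^+|_*\le e^{6\eps|y|}(1-\eps/2)|q|_*$, and therefore
$\Va^+\le(1-\eps/2)\Va$. Since $\n{u}\le\Va\le8\n{u}e^{6\n{u}}$, item 4 holds.

In the original system $y^+=(1-\eps)y-\eps s$. This has the solution
$y_k=\kappa s_k$ with $\kappa=\eps/(2-\eps)$. Along it, $q$ is multiplied at
each step by the constant matrix
\[
e^{-2\kappa J}(I+\eps H)=I+\eps(H-J)+O(\eps^2).
\]
The eigenvalues of $H-J$ are $-1\pm\sqrt2$, so for small $\eps$ this matrix has
an eigenvalue greater than one. Thus there are unbounded solutions with
$\n{u_0}\le\eps$.

\medskip\noindent
\textbf{\emph{Example~\ref{ex:root}.}}
For $\eps\le1/2$, the averaged system $u^+=(1-2\eps)u$ gives
$\Va^+-\Va\le-2\eps\n{u}$, so item 4 holds. By \eqref{eq:diff}, the original
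system gives $\xi^+=(1-2\eps)\xi+\eps\eta$. Starting from $u_0=(1,0)$ and
$s_0=1$, we get
\[
\eta_1=(0,\eps),\qquad \xi_1=(1-2\eps,\,0),\qquad
\xi_2=\bigl((1-2\eps)^2,\,\eps^2\bigr).
\]
Hence $\Va(\xi_2)-\Va(\xi_1)\ge\eps^{2/3}-2\eps>0$ for small $\eps$, although
$\n{\xi_1}\to1$.

\medskip\noindent
\textbf{\emph{Example~\ref{ex:v}.}}
Here $z^+=(1-\eps)z$ identically, so \eqref{eq:sand}, \eqref{eq:dec} and
Assumption~\ref{as:lip} hold for $\Va=|z|$. Consider a solution of
\eqref{eq:avg}, \eqref{eq:v} in a compact set $K$. Up to the first time $j$ with
$|\tilde u_j|>\eps$, or forever if there is none, we have $|v|\le2\eps$.

We claim that $w_{j+3}\ge c_K\eps^2$ for a constant $c_K>0$. The state $w$ never
decreases, so this is clear if $w_{j+1}\ge1/4$. Otherwise $\tilde u$ makes two
consecutive steps in the same direction, each of length at least $\eps^2/2$.
Since $s$ alternates, $s(\tanh\tilde u-p)\ge c_K\eps^2$ at time $j+1$ or $j+2$,
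which proves the claim.

From then on $w$ at least doubles until it equals $1$, after which
$v^+=(1-\eps)v$. This takes $O(\log(1/\eps))$ steps, in each of which $|v|$
grows by $O(\eps)$. So $|v_k|=O(\eps\log(1/\eps))$ uniformly, which is item 3.
Moreover $\tilde u_k=(1-\eps)^k\tilde u_0-v_k$. For small $\eps$, a solution
with $|\tilde u_0|\le\Delta$ therefore never leaves $[-\Delta-1,\Delta+1]$, and
it satisfies \eqref{eq:kl} with $\beta(d,t)=de^{-t}$. This is item 4.

In the original system, take $u_0>0$, $p_0=\tanh u_0$ and $w_0=0$. While $w=0$,
the state $u$ is multiplied by $1+2\eps$ when $s=1$ and is unchanged when
$s=-1$. Hence $\tanh u-p$ is zero when $s=1$ and nonnegative when $s=-1$, so $w$
stays at zero. It follows that $u_{2k}=(1+2\eps)^ku_0\to\infty$.\qed

\end{document}
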